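# Medoid Survival: When Random Partitioning Preserves the Exact Medoid of a Log-Concave Cluster

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simple way to compute a medoid in parallel is to split the cluster at random, find the medoid of each part, and keep the best one. The PAMAE algorithm relies on this step. It is exact only if the medoid of the cluster is also the medoid of its own part. In this paper, we ask how often that happens when the objects are independent draws from a log-concave density on $\mathbb R^d$. For $d\ge3$ and parts of at least $s$ objects, we prove that the medoid is lost with probability $O(\sqrt\kappa\,(d/s)^{1/2-1/d})$, where $\kappa$ is the condition number of the covariance and the constant is universal. The uniform ball attains this order for any fixed number $c\ge2$ of equal parts, in every dimension from three up to a constant fraction of $s$. Lower dimensions behave differently. For a fixed number of equal parts in the plane, the loss probability tends to an explicit constant strictly between 0 and 1. On the line, with odd sizes, it tends to 1.

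**KEYWORDS:** medoid; random partitioning; log-concave distribution; spatial median

## 1 INTRODUCTION

The medoid of a cluster is the object with the smallest sum of distances to the others, and computing it directly takes quadratic time. Song, Lee, and Han [20] parallelize the medoid update of PAMAE by *fine-granularity refinement*: each processor handles a random part of the cluster, and the best of their answers is kept. Their Theorem 5.5 asserts that, as the cluster grows, the medoid of some part *equals* the medoid of the cluster.

The argument given there concerns the distance between the two medoids, which tends to zero. However, the distance between neighboring objects also tends to zero, so equality does not follow. This leaves a natural question: *with what probability does the exact medoid survive random partitioning?*

Two lengths suggest the answer. The center of a part with $s$ objects fluctuates by about $s^{-1/2}$, while the objects near it are about $s^{-1/d}$ apart. One therefore expects survival when $d>2$. We confirm this threshold for log-concave clusters. We also show that the comparison is misleading in high dimension, where the loss probability can rise again.

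### 1.1 State-of-the-Art Guarantees

The guarantees that we know fall into three groups.

1. **Approximate cost**: Sampling finds a center of nearly optimal cost [5, 7]. Such a center need not be the medoid.
2. **Consistency**: Sample medoids converge to population minimizers [8]. Two sequences with the same limit need not ever agree.
3. **Exact identification by other algorithms**: Adaptive methods find the exact medoid, with bounds that are exponential in $d$ [17] or expressed through the cost gaps of the instance [1, 2].

### 1.2 Contributions

Throughout, the objects are independent draws from a log-concave density. This class includes Gaussians, uniform densities on convex bodies, and their restrictions to fixed Voronoi cells. Our contributions are as follows.

1. For $d\ge3$ and parts of size at least $s$, we bound the loss probability by $O(\sqrt\kappa\,(d/s)^{1/2-1/d})$ (Theorem 4.3). The constant is independent of the dimension, the density, the cluster size, and the number of parts.
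2. For the uniform ball with $c\ge2$ equal parts, we prove the lower bound $\Omega(c^{-1}(d/s)^{1/2-1/d})$ when $3\le d\le\gamma_0s$, for a universal $\gamma_0>0$ (Theorem 4.4). For fixed $c$, the worst isotropic case in this range thus has order exactly $(d/s)^{1/2-1/d}$. This is $s^{-1/6}$ at $d=3$, falls to $\sqrt{(\ln s)/s}$ near $d=2\ln s$, and returns to a constant when $d$ is proportional to $s$.
3. We show that the refinement can be applied recursively. For $d\ge3$ and bounded $\kappa$, it finds the exact medoid of $l$ objects with probability 0.99 in $O(dl(d+\log l))$ time (Corollary 4.5).
4. For equal parts, we give the exact survival probability on the line when the sizes are odd, and its limit in the plane (Theorems 5.1 and 5.2). Both show that Theorem 5.5 of [20] needs additional hypotheses.

## 2 RELATED WORK

### 2.1 Medoid Algorithms

Indyk [7] compares two candidates on a common sample, using the fact that their distances to any object differ by at most their mutual distance. Baharav and Tse [2] use this correlation to improve the bandit algorithm of Bagaria et al. [1]. Lemma 4.1 builds on the same idea. Newling and Fleuret [17] compute the medoid in $O(l^{3/2})$ expected time in fixed dimension under regularity assumptions. Unlike Corollary 4.5, their algorithm is always correct. Partition-and-merge methods [14, 15] and stable coresets [5] give approximation guarantees.

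### 2.2 Statistics of Medoids and Medians

Jiang and Arias-Castro [8] prove the consistency of k-medoids, and Nellore and Ward [16] analyze medoids of samples from separated balls. Quadratic growth of the cost around the spatial median is used in [13, 17]. Our planar analysis uses the convexity method of Pollard [19] and Niemiro [18]. The universal constants in Section 4 rest on the slicing and thin-shell theorems of Klartag and Lehec [10, 11].

### 2.3 Limitations of Existing Analyses

To our knowledge, none of these works determines the probability that a sample and a subsample have the same medoid. Doing so uniformly in the dimension requires matching estimates for the gaps between the best candidates and for the noise in comparing them.

## 3 OVERVIEW

A cluster $\mathbb C=\{X_1,\dots,X_l\}$ consists of independent draws from a log-concave density $p$ on $\mathbb R^d$, and $Y$ denotes a further draw. Distances are Euclidean. Table 1 lists the notation. The letters $K$ and $\gamma$ denote positive universal constants that may change from line to line, and $\lesssim$ hides such a constant.

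**Table 1: Notation.**

| Notation | Description |
|---|---|
| $l,\ c,\ s$ | cluster size, number of parts, smallest part size |
| $\Sigma,\ \lambda_1\ge\dots\ge\lambda_d$ | covariance of $p$ and its eigenvalues |
| $\kappa,\ \kappa_j$ | $\lambda_1/\lambda_d$ and $\lambda_1/(\lambda_1\cdots\lambda_j)^{1/j}$ |
| $d'$ | $d+\ln\kappa$ |
| $F(x),\ \mu$ | $E\lvert x-Y\rvert$ and its minimizer, the spatial median |
| $t(x)$ | excess cost $F(x)-F(\mu)$ |
| $G(t),\ q(x)$ | $\Pr(t(Y)\le t)$ and the quantile $G(t(x))$ |
| $U$ | $(Y-\mu)/\lvert Y-\mu\rvert$ |

*Definition 3.1.* The *medoid* of a finite set $P$ is the object $x\in P$ that minimizes $\phi_P(x)=\sum_{y\in P}|x-y|$. An object $x'$ *beats* $x$ in $P$ if $\phi_P(x')<\phi_P(x)$. □

For $d\ge2$ and $|P|\ge3$, ties have probability zero.

*Definition 3.2.* Let $\mathbb C$ be split into parts of prescribed sizes, independently of the data. The medoid $\theta$ of $\mathbb C$ *survives* if it is the medoid of its part. The *loss probability* $L$ is the probability that it does not. □

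Algorithm 1 returns $\theta$ exactly when $\theta$ survives. Since the objects are exchangeable, we may treat the parts as fixed sets of indices.

**Algorithm 1** Fine-Granularity Refinement (after [20])

```
1: Split the cluster at random into P_1, ..., P_c;
2: Compute the medoid of every P_i in parallel;
3: return the one of least cost on the whole cluster;
```

## 4 THREE OR MORE DIMENSIONS

### 4.1 Upper Bound

Translate and scale so that $EY=0$ and $\operatorname{tr}\Sigma=1$. Appendix A proves the following estimates for all $x,x'\in\mathbb R^d$, $t>0$, $\alpha\ge1$, and $j\le d$.

$$|x-\mu|\lesssim\max\{\sqrt{t(x)},\,t(x)\}\tag{1}$$

$$G(\alpha t)\le\alpha^{Kd'}G(t)\tag{2}$$

$$\min\{\sqrt t,1\}\gtrsim\sqrt{j\lambda_1/\kappa_j}\;G(t)^{1/j}\tag{3}$$

$$\operatorname{Var}\big(|x'-Y|-|x-Y|\big)\lesssim\lambda_1|x-x'|^2\tag{4}$$

By Eq. (1) and convexity, the level sets of $F$ have measure zero. Hence $q(Y)$ is uniform on $[0,1]$.

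Fix $j\in\{3,\dots,d\}$. For $n\ge1$ and $0<b<a$, put

$$\rho(n)=d'\sqrt{\kappa_j/j}\;n^{1/j-1/2},\qquad u(a,b)=\begin{cases}a-b&\text{if }a\le1,\\ \ln\big(a/\max\{1,b\}\big)&\text{if }a>1.\end{cases}$$

First, Lemma 4.1 bounds the chance that a sample misorders two candidates, in terms of their quantiles alone.

**Lemma 4.1.** *Suppose that $\rho(n)\le1$, $q(x)=b/n$, and $q(x')=a/n$, where $0<b<a$. Let $g(y)=|x'-y|-|x-y|$. For $N\ge n/4$ independent draws $Y_i$ from $p$,*

$$\Pr\Big(\sum_{i=1}^Ng(Y_i)\le|x-x'|\Big)\le Ke^{-\gamma u(a,b)/\rho(n)}.$$

*Proof.* Write $t=t(x)$, $t'=t(x')$, and $D=|x-x'|$. Then $|g|\le D$ and $Eg(Y)=t'-t=:\Delta>0$. By Eq. (1),

$$\Delta/D\gtrsim(1-t/t')\min\{\sqrt{t'},1\}.$$

Eq. (2) gives $a/b\le(t'/t)^{Kd'}$, so $1-t/t'\gtrsim\min\{\ln(a/b),d'\}/d'$. Together with Eq. (3), this yields

$$z:=\sqrt{\frac n{\lambda_1}}\,\frac\Delta D\gtrsim\frac{\min\{\ln(a/b),d'\}\,a^{1/j}}{\rho(n)}\ge\frac{u(a,b)}{\rho(n)}.$$

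For $a\le1$, the last step uses $\min\{\ln(a/b),1\}\ge1-b/a$ and $a^{1/j}\ge a$. For $a>1$, it uses $a^{1/j}\ge1$ and $d'a^{1/j}\ge\ln a$.

If $z<8$, the claim holds by the choice of $K$. Let $z\ge8$. The assumption $\rho(n)\le1$ implies $n\ge d\ge1/\lambda_1$, so $N\Delta\ge zD/4\ge2D$. The event therefore requires a deviation of at least $N\Delta/2$ from the mean. By Bernstein's inequality and Eq. (4), its probability is at most

$$\exp\Big(-\gamma\min\Big\{\frac{N\Delta^2}{\lambda_1D^2},\frac{N\Delta}D\Big\}\Big)\le e^{-\gamma z/4}.\qquad\square$$

Call the object of $\mathbb C$ with the smallest quantile the *leader*. Lemma 4.2 shows that the leader usually wins in any large set that contains it.

**Lemma 4.2.** *Let $P\subseteq\mathbb C$ be given by a fixed set of $n\ge4$ indices. The probability that the leader belongs to $P$ but is not its medoid is at most $K\rho(n)\,n/l$.*

*Proof.* The leader belongs to $P$ with probability $n/l$, so we may assume that $\rho=\rho(n)$ is below a small universal constant.

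Fix an ordered pair of indices in $P$. Condition on their objects $x,x'$, with quantiles $b/n<a/n$. Then $x$ is the leader with probability $(1-b/n)^{l-2}\le e^{-bl/(2n)}$. The mutual distance cancels in $\phi_P(x')-\phi_P(x)$, so Lemma 4.1 with $N=n-2$ bounds the probability that $x'$ beats $x$ in $P$. The probability that both events occur is at most the geometric mean of the two bounds.

There are fewer than $n^2$ pairs, and $(b,a)$ has density $n^{-2}$. Thus the probability in question is at most

$$K\int_0^\infty e^{-bl/(4n)}\int_b^\infty e^{-\gamma u(a,b)/\rho}\,da\,db.\tag{5}$$

In the inner integral, the range $a\le1$ contributes at most $\rho/\gamma$. With $b_1=\max\{1,b\}$, the range $a>1$ contributes

$$\int_{b_1}^\infty(a/b_1)^{-\gamma/\rho}\,da=\frac{b_1}{\gamma/\rho-1}\lesssim(1+b)\rho.$$

Integrating over $b$ and using $n\le l$ completes the proof. □

Theorem 4.3 now follows by applying this bound both to the parts and to the whole cluster.

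**Theorem 4.3.** *Let $p$ be log-concave on $\mathbb R^d$ with $d\ge3$, and let every part have at least $s\ge4$ objects. Then*

$$L\lesssim\min_{3\le j\le d}\,(d+\ln\kappa)\sqrt{\kappa_j/j}\;s^{1/j-1/2}.\tag{6}$$

*In particular,*

$$L\lesssim\sqrt\kappa\,(d/s)^{1/2-1/d}.\tag{7}$$

*Proof.* Apply Lemma 4.2 to each part and to $\mathbb C$ itself. Since $\rho$ is decreasing, the bounds sum to at most $2K\rho(s)$. Outside these events, the leader is the medoid both of $\mathbb C$ and of its part. This proves Eq. (6).

For Eq. (7), take $j=d$ and use $\kappa_d\le\kappa^{1-1/d}$, $1+(\ln\kappa)/d\le2\kappa^{1/(2d)}$, and $d^{1/d}\le3/2$. □

Taking $j=3$ instead gives $L\lesssim(d+\ln\kappa)\sqrt{\lambda_1/\lambda_3}\,s^{-1/6}$. Thus three directions of comparable spread are enough, and the thinner directions enter only through $d+\ln\kappa$.

### 4.2 Lower Bound

Theorem 4.4 shows that Eq. (7) has the right dependence on both $d$ and $s$. The loss comes from a near tie between the two best objects, which their part decides wrongly.

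**Theorem 4.4.** *There is a universal $\gamma_0>0$ with the following property. Let $p$ be uniform on a ball, let there be $c\ge2$ parts of size $s$, and let $3\le d\le\gamma_0s$. Then $L\gtrsim c^{-1}(d/s)^{1/2-1/d}$.*

*Proof.* Take the unit ball, so that $\mu=0$ and $q(x)=|x|^d$. Lemma 4.1 still applies because its statement is invariant under scaling. Put $\eta=(d/s)^{1/2-1/d}\le\gamma_0^{1/6}$. We choose $\gamma_0$ last, and no implied constant depends on it.

*A near tie.* For an ordered pair of objects $x,x'$ in the same part, consider the event that

- $1\le l\,q(x)\le2$ and $q(x)<q(x')\le(1+\eta)q(x)$;
- $\langle x,x'\rangle\le0$;
- every other object has quantile greater than $4/l$.

Its probability is at least $\frac{\eta}{2l^2}(1-4/l)^{l-2}\gtrsim\eta/l^2$. The $l(s-1)$ such events are disjoint, so their union has probability $\gtrsim\eta/c$. It remains to show that, given one event and the values $x,x'$, the medoid is lost with constant probability.

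Under this conditioning, the other objects are independent copies of a vector $\tilde Y$ that is uniform on the shell $\{4/l<|y|^d\le1\}$. Its density is at most $2p$. Let $r=|x|$ and $D=|x-x'|$. Then

$$r\le\min\{D,s^{-1/d}\},\qquad0\le|x'|^2-|x|^2\le3r^2\eta/d.\tag{8}$$

*Noise and drift.* With $e=(x-x')/D$, write

$$g(y)=|x'-y|-|x-y|=\frac{|x'|^2-|x|^2+2D\langle e,y\rangle}{|x'-y|+|x-y|}.$$

The denominator is at most 4. The density of $\langle e,\tilde Y\rangle$ is symmetric and at most $2\sqrt{d+2}$, by Fact A.1(a). Hence $\langle e,\tilde Y\rangle$ exceeds $0.1/\sqrt d$ with probability at least $0.2$, and so does its negative. By Eq. (8), for small $\eta$, each of $g(\tilde Y)$ and $-g(\tilde Y)$ exceeds $D/(40\sqrt d)$ with probability at least $0.2$. The standard deviation $\sigma$ of $g(\tilde Y)$ therefore satisfies $\sigma\gtrsim D/\sqrt d$.

The function $z\mapsto E|z-\tilde Y|$ is radial and convex. Its Hessian has norm at most

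$$E|z-\tilde Y|^{-1}\le2E|z-Y|^{-1}\le2E|Y|^{-1}=\frac{2d}{d-1}\le3.$$

Its radial derivative at radius $h$ thus lies in $[0,3h]$. By Eq. (8),

$$0\le Eg(\tilde Y)\lesssim r^2\eta/d\le D/\sqrt{ds}\lesssim\sigma/\sqrt s.$$

*Opposite decisions.* Let $A$ be the sum of $g$ over the other $s-2$ objects of the part, and let $B$ be its sum over the $l-s\ge s$ objects outside the part. These sums are independent. Since $|g|\le D\lesssim\sigma\sqrt d$, the Berry–Esseen error for each is $O(\sqrt{d/s})=O(\sqrt{\gamma_0})$. For small $\gamma_0$, the event

$$-\sigma\sqrt s<A<0,\qquad B>\sigma\sqrt s$$

therefore has probability at least a universal $\gamma_1>0$. On this event, $x'$ beats $x$ in their part, while $x$ beats $x'$ in $\mathbb C$.

*No third winner.* Suppose that a third object $w$ beats $x$ in $\mathbb C$. The object $x'$ contributes at least $-|w-x|$ to $\phi_{\mathbb C}(w)-\phi_{\mathbb C}(x)$. So the sum of $|w-y|-|x-y|$ over the remaining $l-3$ objects is at most $|w-x|$.

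Apply Lemma 4.1 with $n=l$ and $j=d$, for which $\rho(l)\le3\eta/2$. The event that all other objects lie in the shell has constant probability, so conditioning on it costs only a constant factor. The conditional probability that some such $w$ exists is thus at most

$$K\int_4^\infty(a/2)^{-\gamma/\eta}\,da\lesssim\eta.$$

This is below $\gamma_1/2$ for small $\gamma_0$. With conditional probability at least $\gamma_1/2$, then, $x$ is the medoid of $\mathbb C$ and is beaten in its part. □

### 4.3 Recursive Refinement

The bound in Lemma 4.2 decreases geometrically as the set doubles, so the parts can be merged two at a time.

**Algorithm 2** Recursive Refinement

```
1: Halve the cluster at random, as evenly as possible,
   down to depth floor(log2(l/s));
2: Compute the medoid of each leaf directly;
3: At each inner node, from the bottom up, keep whichever of the
   two children's outputs has the smaller cost on that node;
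4: return the output of the root;
```

**Corollary 4.5.** *Let $p$ be log-concave with $d\ge3$, and let $4\le s\le l$. Algorithm 2 takes $O(dl(s+\log l))$ time and returns the exact medoid with probability at least $1-K\sqrt\kappa\,(d/s)^{1/2-1/d}$.*

*Proof.* Each leaf has between $s$ and $2s$ objects, so the leaves need $O(ls)$ distances. Each other level needs $O(l)$.

If the leader is the medoid of every node that contains it, the algorithm returns the leader, and the leader is $\theta$. Nodes at height $i$ have at least $2^is$ objects. By Lemma 4.2 with $j=d$, the failure probability is at most

$$K\sum_{i\ge0}\rho(2^is)\le K\rho(s)\sum_{i\ge0}2^{-i/6}\lesssim\rho(s).$$

We bound $\rho(s)$ as in Eq. (7). □

For bounded $\kappa$, a leaf size $s=O(d)$ gives success probability 0.99. A cluster with fewer than $s$ objects is solved directly.

## 5 ONE AND TWO DIMENSIONS

In this section, there is a fixed number $c\ge2$ of parts, each of size $s$.

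### 5.1 The Line

**Theorem 5.1.** *Let $d=1$, and let $c$ and $s$ be odd, so that medoids are unique. Then, as $s\to\infty$,*

$$1-L=\binom{(l-1)/2}{(s-1)/2}^{2}\Big/\binom{l-1}{s-1}\sim\sqrt{\frac2{\pi s(1-1/c)}}.$$

*Proof.* The medoid is the median. It survives exactly when its $s-1$ companions are split evenly between its two sides. Stirling's formula gives the asymptotic form. □

Some dependence on shape in Theorem 4.3 is therefore necessary. If all coordinates but one are scaled toward zero while $l$ stays fixed, $L$ converges to the value above.

### 5.2 The Plane

In the plane, the fluctuation of the center and the spacing of the objects have the same order. We determine the limiting law of the number $R$ of objects that beat $\theta$ in its part. If each part reports its $T$ best objects, the medoid is lost exactly when $R\ge T$.

By Lemma A.2, $\mu$ is interior to the support, so $p$ is continuous and positive at $\mu$. Define

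$$p_0=p(\mu),\qquad H=E\,\frac{I-UU^\top}{|Y-\mu|},\qquad\Gamma=H^{-1}E[UU^\top]H^{-1}.$$

Since $p$ is bounded, $F$ is twice continuously differentiable, and $H$ is its positive definite Hessian at $\mu$. Write $\|v\|^2=v^\top Hv$, and let $B(z,x)=\{v:\|v-z\|<\|x-z\|\}$ be the ellipse centered at $z$ whose boundary passes through $x$.

**Theorem 5.2.** *Let $p$ be log-concave on $\mathbb R^2$. Let $\xi$ have density $cp_0\exp(-cp_0\operatorname{area}B(0,x))$, and let $Z\sim N(0,(1-1/c)\Gamma)$ be independent of $\xi$. As $s\to\infty$, $R$ converges in law to a Poisson variable with random mean*

$$\Lambda=p_0\operatorname{area}\big(B(Z,\xi)\setminus B(0,\xi)\big).\tag{9}$$

*In particular, $L\to1-Ee^{-\Lambda}\in(0,1)$.*

*Proof.* *Costs.* For each part, put

$$\Phi_i(v)=\phi_{P_i}(\mu+v/\sqrt s)-\phi_{P_i}(\mu),\qquad S_i=\frac1{\sqrt s}\sum_{y\in P_i}\frac{y-\mu}{|y-\mu|}.$$

For fixed $v$, the quantity $\Phi_i(v)+\langle S_i,v\rangle$ is a sum of $s$ independent terms. After multiplication by $\sqrt s$, each term is bounded by $2|v|$ and tends to zero pointwise. The variance of the sum therefore tends to zero. Its mean is $s\,t(\mu+v/\sqrt s)$, which tends to $\|v\|^2/2$.

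For convex functions, pointwise convergence in probability is uniform on compact sets [19]. Hence, uniformly on compact sets,

$$\Phi_i(v)=\tfrac12\|v\|^2-\langle S_i,v\rangle+o_P(1).\tag{10}$$

The vectors $H^{-1}S_i$ converge in law to independent $Z_i\sim N(0,\Gamma)$.

*Candidates.* The point sets $\sqrt s\,(P_i-\mu)$ converge to independent Poisson processes $\Pi_i$ of intensity $p_0$. They are also independent of the $Z_i$. To see this, condition on the objects within $s^{-1/3}$ of $\mu$. There are $O_P(s^{1/3})$ of them, so they contribute $o_P(1)$ to $S_i$. The other unit vectors are conditionally independent, with mean $O(s^{-2/3})$ and covariance tending to $E[UU^\top]$. The conditional Gaussian limit is thus unchanged.

*Comparison.* By Eq. (10), part $i$ orders points in the limit by $\|v-Z_i\|$. The whole cluster orders them by $\|v-\bar Z\|$, where $\bar Z$ is the mean of the $Z_i$. The limiting costs tend to infinity with $|v|$, so convexity confines each sublevel set to a compact set with probability arbitrarily close to 1. Such a set contains finitely many limit points, and ties among them have probability zero. Consequently, $R$ converges to its value in the limit model.

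In that model, the medoid is the point of $\bigcup_i\Pi_i$ nearest to $\bar Z$ in the norm $\|\cdot\|$. Its offset $\xi$ from $\bar Z$ has the stated density, and its part index $J$ is uniform. These two variables are independent of each other and of the $Z_i$. Thus $Z=Z_J-\bar Z$ has the stated law.

Given these variables, the other points of $\Pi_J-\bar Z$ form a Poisson process of intensity $p_0$ outside $B(0,\xi)$. Those that beat the medoid are the ones in $B(Z,\xi)$, which gives Eq. (9). Finally, $\Lambda$ is finite, and it vanishes only if $Z$ lies on the segment from $0$ to $\xi$. That event has probability zero. □

*Example 5.3.* Let $p$ be invariant under rotations about $0$, and put $h=E|Y|^{-1}$. Then $H=hI/2$ and $\Gamma=2I/h^2$. If we let $c\to\infty$ in Eq. (9), then $\xi\to0$, and $\Lambda$ converges to an exponential variable with mean $\beta=4\pi p_0/h^2$. Therefore

$$\lim_{c\to\infty}\lim_{s\to\infty}\Pr(R\ge T)=\Big(\frac\beta{1+\beta}\Big)^T.$$

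For a uniform disc, $\beta=1$: the limiting survival probability is exactly $1/2$, and each additional reported object halves the loss. For a spherical Gaussian, $\beta=4/\pi$: the limiting survival probability is $\pi/(\pi+4)\approx0.44$, and eight objects per part bring the loss below 1%. □

Definition 5.2 of [20] uses the object nearest to the spatial median in place of the cost minimizer. The conclusions of this section also hold under that convention. On the line the two notions agree. In the plane, Eq. (10) places the rescaled spatial medians at $Z_i$ and $\bar Z$, and the same proof applies with discs in place of ellipses.

## 6 CONCLUSION

We studied whether random partitioning preserves the exact medoid of a log-concave cluster. For a fixed density and a fixed number of growing equal parts, the loss probability tends to zero exactly when $d\ge3$. Its worst-case order over isotropic densities is $(d/s)^{1/2-1/d}$ throughout $3\le d\le\gamma_0s$. In the plane, reporting a constant number of objects per part makes the limiting loss as small as desired. We have not determined the optimal dependence on $\kappa$ or on a growing number of parts, and our lower bound does not cover $d>\gamma_0s$.

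## A LEMMAS FOR THEOREMS 4.3 AND 4.4

We prove Eqs. (1)–(4), assuming $d\ge2$, $EY=0$, and $\operatorname{tr}\Sigma=1$. Let $\mu$ be any minimizer of $F$; Lemma A.3 shows that it is unique. Since $Y$ has a density, $EU=-\nabla F(\mu)=0$. Linear images of $Y$ are log-concave, and we use the following known results.

**Fact A.1.**

(a) *A log-concave variable $W$ on $\mathbb R$ with standard deviation $\sigma$ has density at most $1/\sigma$* [12]. *Its density at $z$ is at least $\gamma\min\{\Pr(W\le z),\Pr(W\ge z)\}/\sigma$* [4].

(b) (Slicing [10], in its equivalent form for densities [3, 9].) *A log-concave density on $\mathbb R^j$ with covariance $\Sigma'$ is at most $K^j/\sqrt{\det\Sigma'}$.*

(c) (Thin shell [11].) *If $W$ is log-concave on $\mathbb R^j$ with mean zero and identity covariance, then $\operatorname{Var}|W|^2\le Kj$.*

For a vector $a$, write $\sigma_a^2=a^\top\Sigma a$ and $\tau_a^2=E\langle a,U\rangle^2\le|a|^2$. Lemma A.2 shows that every halfspace through $\mu$ carries some mass.

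**Lemma A.2.** *For $a\ne0$, $\Pr(\langle a,Y-\mu\rangle>0)\gtrsim\sigma_a^2/\tau_a^2\ge\lambda_d$.*

*Proof.* By Fact A.1(a), $|\langle a,Y-\mu\rangle|\ge\sigma_a/4$ with probability at least $1/2$. Also $F(\mu)\le F(0)\le1$, so $|Y-\mu|\le4$ with probability at least $3/4$. Hence $E|\langle a,U\rangle|\ge\sigma_a/64$. Since $EU=0$, the Cauchy–Schwarz inequality gives

$$\sigma_a/128\le E\langle a,U\rangle_+\le\tau_a\Pr(\langle a,U\rangle>0)^{1/2}.\qquad\square$$

**Lemma A.3.** *For every $x$, $t(x)\gtrsim\min\{|x-\mu|^2,|x-\mu|\}$. Hence Eq. (1) holds.*

*Proof.* Let $a$ be a standard Gaussian vector, and put $\psi_a(z)=E_Y|z-\langle a,Y-\mu\rangle|$. Then $\psi_a''$ is twice the density of $\langle a,Y-\mu\rangle$. Since $|w|=\sqrt{\pi/2}\,E|\langle a,w\rangle|$ and $\nabla F(\mu)=0$, every unit vector $e$ satisfies

$$t(\mu+he)=\sqrt{\pi/2}\;E_a\big[\psi_a(h\langle a,e\rangle)-\psi_a(0)-\psi_a'(0)\,h\langle a,e\rangle\big].$$

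The bracket is nonnegative by convexity.

We have $E\sigma_a^2=E\tau_a^2=1$ and $E\sigma_a^4\le3$. The Paley–Zygmund inequality gives $\Pr(\sigma_a\ge1/2)\ge3/16$. For a large enough $K$, it follows that with probability at least $1/16$,

$$1/2\le\sigma_a\le K,\qquad\tau_a\le K,\qquad1/K\le|\langle a,e\rangle|\le K.$$

For such $a$, Lemma A.2 gives $\langle a,Y-\mu\rangle$ a mass of at least a universal $\delta>0$ on each side of zero. Its density is at most 2, so both tails are at least $\delta/2$ throughout $[-\delta/4,\delta/4]$. By Fact A.1(a), its density is $\gtrsim1$ on that interval.

The bracket is therefore $\gtrsim h^2$ for $0\le h\le\delta/(4K)$, and so is $t(\mu+he)$. Larger $h$ are covered because $t(\mu+he)/h$ is nondecreasing. □

The next proof compares $p(\mu)$ with the maximum density, in the spirit of Fradelizi's bound for the barycenter [6].

**Lemma A.4.** *Eq. (2) holds.*

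*Proof.* Let $M=\sup p$. Integrating $\sqrt{p(x)p(x_0)}\le p((x+x_0)/2)$ over $x$ and taking the supremum over $x_0$ gives $\int\sqrt p\le2^d/\sqrt M$.

By Lemma A.2, $\mu$ is interior to the support, so $-\ln p$ has a subgradient there. Thus $p\le p(\mu)$ on some halfspace through $\mu$. Applying Lemma A.2 to that halfspace,

$$\frac1{d\kappa}\le\lambda_d\lesssim\Pr\big(p(Y)\le p(\mu)\big)\le\sqrt{p(\mu)}\int\sqrt p\le2^d\sqrt{p(\mu)/M}.$$

Hence $p(\mu)/M\ge e^{-Kd'}$.

Now suppose that $t(x)\le\alpha t$, and put $\tilde x=\mu+(x-\mu)/\alpha$. Convexity gives $t(\tilde x)\le t$. Log-concavity and $1-1/\alpha\le\ln\alpha$ give

$$p(\tilde x)\ge p(x)^{1/\alpha}p(\mu)^{1-1/\alpha}\ge p(x)\big(p(\mu)/M\big)^{1-1/\alpha}\ge\alpha^{-Kd'}p(x).$$

The map $x\mapsto\tilde x$ has Jacobian $\alpha^{-d}$, so $G(t)\ge\alpha^{-d-Kd'}G(\alpha t)$. □

**Lemma A.5.** *Eq. (3) holds.*

*Proof.* Let $\bar\lambda=\lambda_1/\kappa_j$, the geometric mean of $\lambda_1,\dots,\lambda_j$. Since $j\bar\lambda\le1$, the case $t>1$ is immediate.

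For $t\le1$, Eq. (1) places the set $\{x:t(x)\le t\}$ in a ball of radius $K\sqrt t$. Project onto the top $j$ eigenvectors of $\Sigma$. The projected ball has volume at most $(K\sqrt{t/j})^j$. By Fact A.1(b), the projected density is at most $(K/\sqrt{\bar\lambda})^j$. Thus $G(t)^{1/j}\lesssim\sqrt{t/(j\bar\lambda)}$. □

**Lemma A.6.** *Eq. (4) holds.*

*Proof.* Let sd denote standard deviation. In an eigenbasis of $\Sigma$, write the coordinates of $Y$ as $\sqrt{\lambda_i}\,W_i$, and put $\lambda_{d+1}=0$. Then

$$|Y|^2=\sum_i(\lambda_i-\lambda_{i+1})(W_1^2+\dots+W_i^2).$$

Fact A.1(c) and the Cauchy–Schwarz inequality give

$$\operatorname{sd}(|Y|^2)\lesssim\sum_i(\lambda_i-\lambda_{i+1})\sqrt i\le\sqrt{\lambda_1\operatorname{tr}\Sigma}=\sqrt{\lambda_1}.$$

For any $z$, let $r_z=(E|z-Y|^2)^{1/2}=\sqrt{1+|z|^2}$. Expanding the square shows that $\operatorname{sd}(|z-Y|^2)\lesssim\sqrt{\lambda_1}\,r_z$. Consequently,

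$$E\big(|z-Y|-r_z\big)^2\le\operatorname{Var}(|z-Y|^2)/r_z^2\lesssim\lambda_1.\tag{11}$$

Put $g=|x'-Y|-|x-Y|$, $Q=|x'-Y|+|x-Y|$, and $r=r_x+r_{x'}\ge2$. Since $gQ$ is a difference of squared distances,

$$rg=|x'|^2-|x|^2+2\langle x-x',Y\rangle-g\,(Q-r).$$

The linear term has standard deviation at most $2\sqrt{\lambda_1}\,|x-x'|$. By Eq. (11) and $|g|\le|x-x'|$, the last term has $L^2$ norm $\lesssim\sqrt{\lambda_1}\,|x-x'|$. Dividing by $r$ proves the claim. □
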